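# A Short Proof of the Risk Bound for Entropy-Based Hierarchical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical learning model of Asadi (2024), the levels of a residual architecture are trained one after another, each by a Gibbs draw on the data of one scale. The main guarantee for this model is a bound on its expected chained risk. The original proof combines a multiscale variational principle with an information-theoretic generalization bound. This paper gives a direct proof that uses neither. We keep one term of each partition function, apply Hoeffding's lemma, and sum by parts. The resulting bound is at most half of the original one and also allows equal temperatures. Short proofs of the ladder estimate, of the passage to the statistical risk, and of the variational principle make the account self-contained.

**Keywords:** hierarchical learning, Gibbs measure, chained risk, multiscale entropy, scale-invariant distribution

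## 1. Introduction

This paper gives an elementary proof of the risk bound for multiscale entropy-based training. The proof estimates the probability that training returns a given sequence of parameters and derives the risk bound from that estimate.

### 1.1 Background

Asadi (2024) studies how to learn a smooth invertible function from instances spread over many orders of magnitude. The domain is cut into $d$ shells, at scales $\gamma_1<\dots<\gamma_d$, and the model has one residual level for each shell. The parameter of level $k$ lies in a finite set $\mathcal W_k$, and the residual at that level has norm at most $\rho_k$. Given $n$ examples, this parameter is drawn from a Gibbs measure at temperature $\lambda_k$ while the earlier levels are held fixed.

The trained parameters $\mathsf W=(W_1,\dots,W_d)$ are assessed by their *chained risk* $L^{(\mathsf C)}_\mu(\mathsf W)$, which adds up the excess risks of the $d$ stages. Put $\lambda_{d+1}:=0$. The main statistical result (Asadi, 2024, Theorem 33) states that, for $\lambda_1>\dots>\lambda_d>0$ and every instance distribution $\mu$,

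$$
\mathbb E\big[L^{(\mathsf C)}_\mu(\mathsf W)\big]\le 2\sum_{k=1}^d\left((\lambda_k-\lambda_{k+1})\sum_{j=1}^k\log|\mathcal W_j|+\frac{4\gamma_k^2\rho_k^2}{n(\lambda_k-\lambda_{k+1})}\right).\tag{1}
$$

The ordering of the temperatures is implicit in the original statement, whose proof needs each $\lambda_k-\lambda_{k+1}$ to be positive. For suitable scale-invariant $\mu$, inequality (1) leads to a bound on the statistical risk.

### 1.2 Overview of the Contributions

**The chained risk.** Theorem 7 shows that, whenever $\lambda_1\ge\dots\ge\lambda_d>0$,

$$
\mathbb E\big[L^{(\mathsf C)}_\mu(\mathsf W)\big]\le\sum_{k=1}^d\left(\lambda_k\log|\mathcal W_k|+\frac{2\gamma_k^2\rho_k^2}{n\lambda_k}\right).\tag{2}
$$

For strictly decreasing temperatures, the right side of (2) is at most half the right side of (1).

The idea is as follows. A partition function is at least as large as any one of its terms. Hence the probability that training begins with $w_1,\dots,w_k$ is exponentially small in the sum of the first $k$ excess risks, each divided by its temperature. Up to a correction from Hoeffding's lemma, the mean of this sum is therefore at most the entropy of $(W_1,\dots,W_k)$. Adding these $d$ inequalities with weights $\lambda_k-\lambda_{k+1}$ cancels the division by the temperatures and gives (2).

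**The statistical risk.** Corollary 11 recovers the statistical risk bound of Asadi (2024, Corollary 36). At the temperatures recommended there, the leading constant drops from $8$ to $3$.

**The variational principle.** The training mechanism also minimizes a loss regularized by multiscale entropy (Asadi, 2024, Theorem 29). Our risk analysis does not use this fact, but we give a short proof of it as Theorem 12.

### 1.3 Related Work

The model, the chained risk, and the results reproved here are due to Asadi (2024), whose proof of (1) is the only earlier one that we know. That proof has three parts. First, the variational principle is established by a backward iteration with escort distributions, developing a technique of Asadi and Abbe (2020). Second, two log-sum-exp estimates relate the multiscale loss in that principle to the empirical chained risk. Third, the generalization inequality of Xu and Raginsky (2017) passes from the empirical chained risk to its population version. All three parts are absent from our proof. We retain the bound on the loss increments, Hoeffding's lemma, and summation by parts.

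Asadi (2025) and Camilli et al. (2025) prove general variational principles for hierarchies of entropies. These concern only the first of the three parts. Both papers work with weighted sums of conditional entropies, as does our proof of Theorem 12.

For a single Gibbs draw, our ingredients are well known. Bounding a partition function below by the contribution of good outcomes underlies the analysis of the exponential mechanism (McSherry and Talwar, 2007); see also Maurer (2025). Controlling a Gibbs posterior through exponential moments of the excess loss appears in Zhang (2006) and Syring and Martin (2023). In particular, the case $d=1$ of (2) is a standard type of bound; see Alquier (2024). Our contribution is to apply this reasoning to every initial segment of the training procedure, with a comparator that depends on the earlier levels, and to recombine the resulting inequalities.

The ladder decomposition goes back to Bartlett et al. (2018). The proofs of Proposition 4 and Theorem 10 are condensed versions of Asadi's arguments. They are needed only for the statistical risk, and not for (1) or (2).

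### 1.4 Organization of This Paper

Section 2 collects notation and elementary tools. Section 3 recalls ladder decompositions, and Section 4 defines the model. In Section 5, Subsection 5.1 proves (2) and (1), Subsection 5.2 treats the statistical risk, and Subsection 5.3 proves the variational principle. Section 6 concludes.

## 2. Preliminaries and Notation

We write $|x|$ for the Euclidean norm of a vector, $|\mathcal A|$ for the size of a finite set, and $B_R^m$ for the open ball of radius $R$ about the origin of $\mathbb R^m$. Logarithms are natural, and all functions are assumed measurable. We abbreviate $(w_1,\dots,w_k)$ to $w_{1:k}$, and $(w_1,\dots,w_{k-1},v)$ to $w_{1:(k-1)}v$.

**Definition 1 (Entropy)** *For distributions $P$ and $Q$ on a finite set $\mathcal A$ and a random variable $V\sim P$, the entropy and the relative entropy are*

$$
H(V):=\mathbb E\left[\log\frac1{P(V)}\right],\qquad D(P\|Q):=\mathbb E\left[\log\frac{P(V)}{Q(V)}\right].
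$$

By Jensen's inequality, $H(V)\le\log|\mathcal A|$, and $D(P\|Q)\ge0$ with equality exactly when $P=Q$.

The next lemma is due to Hoeffding (1963). We include its usual proof.

**Lemma 2 (Hoeffding)** *If a random variable $Y$ satisfies $|Y|\le c$, then $\mathbb E[e^{-Y}]\le\exp(-\mathbb E[Y]+c^2/2)$.*

**Proof** Let $\varphi(t):=\log\mathbb E[e^{-tY}]$, so that $\varphi(0)=0$ and $\varphi'(0)=-\mathbb E[Y]$. The value $\varphi''(t)$ is the variance of $Y$ under the law reweighted by $e^{-tY}$, and so is at most $c^2$. Taylor's theorem gives $\varphi(1)\le-\mathbb E[Y]+c^2/2$. ∎

Given $\lambda_1,\dots,\lambda_d$, we set $\lambda_{d+1}:=0$ and $\bar\lambda_k:=\lambda_k-\lambda_{k+1}$. Since $\sum_{k=j}^d\bar\lambda_k=\lambda_j$, any real numbers $a_1,\dots,a_d$ satisfy the summation by parts formula

$$
\sum_{k=1}^d\bar\lambda_k\sum_{j=1}^k a_j=\sum_{j=1}^d\lambda_ja_j.\tag{3}
$$

## 3. Ladder Decompositions of Functions

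The target function $T:B_R^m\to\mathbb R^m$ is differentiable and injective, with $T(0)=0$. Its inverse is $M_1$-Lipschitz, and its Jacobian $J_T$ is $M_2$-Lipschitz in the spectral norm. Let $C_1:=M_1M_2R$.

**Definition 3 (Ladder Decomposition)** *The dilations of $T$ are the maps on $B_R^m$ given by $T_{[a]}(u):=T(au)/a$ for $0<a\le1$, and $T_{[0]}(u):=J_T(0)u$. The ladder decomposition at scales $0<\gamma_0<\dots<\gamma_d=1$ is*

$$
T=(\mathrm{id}+\psi_d)\circ\dots\circ(\mathrm{id}+\psi_1)\circ T_{[\gamma_0]},\qquad\text{where }\psi_k:=T_{[\gamma_k]}\circ T_{[\gamma_{k-1}]}^{-1}-\mathrm{id}.
$$

The following estimate is Theorem 25 of Asadi (2024).

**Proposition 4** *For $0\le a\le b\le1$, the map $T_{[b]}\circ T_{[a]}^{-1}-\mathrm{id}$ is $C_1(b-a)$-Lipschitz. In particular,*

$$
\|\psi_k\|_{\mathrm{Lip}}\le C_1(\gamma_k-\gamma_{k-1}).\tag{4}
$$

**Proof** The map equals $(T_{[b]}-T_{[a]})\circ T_{[a]}^{-1}$. The outer function has Jacobian $J_T(bu)-J_T(au)$, so it is $M_2R(b-a)$-Lipschitz on the convex set $B_R^m$. The inner function is $M_1$-Lipschitz because $|T_{[a]}(u)-T_{[a]}(v)|\ge|u-v|/M_1$. This last inequality follows by rescaling when $a>0$, and by taking a limit when $a=0$. ∎

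## 4. The Learning Model

We now recall the model of Asadi (2024). Fix $0<\varepsilon<R$, and let $\gamma:=(R/\varepsilon)^{1/d}$ and $\gamma_k:=\gamma^{k-d}$ for $0\le k\le d$. The domain $\mathcal X:=\{x\in\mathbb R^m:\varepsilon\le|x|<R\}$ is the disjoint union of the shells

$$
\mathcal X_k:=\{x\in\mathbb R^m:\varepsilon\gamma^{k-1}\le|x|<\varepsilon\gamma^k\},\qquad 1\le k\le d.
$$

Note that $\mathcal X_k=\gamma_k\mathcal X_d$.

The parameter $\mathsf w=w_{1:d}$ ranges over a finite set $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_d$. The levels of the model are $h_0:=T_{[\gamma_0]}$ and

$$
h_k(\cdot\,;w_{1:k}):=\big(\mathrm{id}+f(\cdot\,;w_k)\big)\circ h_{k-1}(\cdot\,;w_{1:(k-1)}),
$$

where the residual maps satisfy

$$
|f(\cdot\,;w_k)|\le\rho_k\quad\text{for all }w_k\in\mathcal W_k.\tag{5}
$$

An instance $x\in\mathcal X_k$ receives the prediction $\gamma_kh_k(x/\gamma_k;w_{1:k})$. The loss at scale $k$ is therefore

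$$
\ell_k(w_{1:k},x):=\begin{cases}\big|\gamma_kh_k(x/\gamma_k;w_{1:k})-T(x)\big|&\text{if }x\in\mathcal X_k,\\0&\text{otherwise.}\end{cases}
$$

For a sample $\mathsf s=(x_1,\dots,x_n)$, let $\ell_k(w_{1:k},\mathsf s):=\frac1n\sum_{i=1}^n\ell_k(w_{1:k},x_i)$.

Given positive temperatures $\lambda_1,\dots,\lambda_d$, *multiscale entropy-based training* draws $W_1,\dots,W_d$ in turn from the Gibbs measures

$$
\mathbb P_k\big(w_k\,\big|\,w_{1:(k-1)},\mathsf s\big):=\frac{\exp\big(-\ell_k(w_{1:k},\mathsf s)/\lambda_k\big)}{\sum_{v\in\mathcal W_k}\exp\big(-\ell_k(w_{1:(k-1)}v,\mathsf s)/\lambda_k\big)}.\tag{6}
$$

The training sample is $\mathsf S=(X_1,\dots,X_n)\sim\mu^{\otimes n}$, where $\mu$ is a distribution on $\mathcal X$. We write $X\sim\mu$ for a fresh instance.

**Definition 5 (Statistical Risk)** *The statistical risk of $\mathsf w\in\mathcal W$ is $L_\mu(\mathsf w):=\sum_{k=1}^d\mathbb E[\ell_k(w_{1:k},X)]$.*

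## 5. Statistical Analysis of the Learning Model

We first bound the chained risk for an arbitrary $\mu$, and then the statistical risk for a scale-invariant $\mu$. In both bounds, the expectation is over the sample and the Gibbs draws.

### 5.1 Multiscale Entropy-Based Training and the Chained Risk

Fix $\hat{\mathsf w}=(\hat w_1,\dots,\hat w_d)\in\mathcal W$. Asadi (2024) takes $\hat{\mathsf w}$ to represent the target function, but in this subsection it may be arbitrary.

**Definition 6 (Chained Risk)** *The excess loss and the excess risk at stage $k$ are*

$$
g_k(w_{1:k},x):=\ell_k(w_{1:k},x)-\ell_k(w_{1:(k-1)}\hat w_k,x),\qquad\Delta_k(w_{1:k}):=\mathbb E[g_k(w_{1:k},X)].
$$

*The chained risk of $\mathsf w$ is $L^{(\mathsf C)}_\mu(\mathsf w):=\sum_{k=1}^d\Delta_k(w_{1:k})$.*

The two predictions compared in $g_k$ differ only in their last residual. Thus (5) and the triangle inequality give

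$$
|g_k(w_{1:k},x)|\le2\gamma_k\rho_k\,\mathbf 1\{x\in\mathcal X_k\}.\tag{7}
$$

We can now prove the main result.

**Theorem 7** *If $\lambda_1\ge\dots\ge\lambda_d>0$, then*

$$
\mathbb E\big[L^{(\mathsf C)}_\mu(\mathsf W)\big]\le\sum_{k=1}^d\left(\lambda_k\log|\mathcal W_k|+\frac{2\gamma_k^2\rho_k^2}{n\lambda_k}\right).
$$

**Proof** Fix $k$ and $w_{1:k}$, and define

$$
G(x):=\sum_{j=1}^k\frac{g_j(w_{1:j},x)}{\lambda_j},\qquad c_k^2:=\sum_{j=1}^k\frac{4\gamma_j^2\rho_j^2}{\lambda_j^2}.
$$

By (7), at most one summand of $G(x)$ is nonzero, and so $|G|\le c_k$.

Keeping only the term $v=\hat w_j$ in the denominator of the $j$th Gibbs measure (6), we get

$$
\mathbb P_j\big(w_j\,\big|\,w_{1:(j-1)},\mathsf S\big)\le\exp\left(-\frac1{n\lambda_j}\sum_{i=1}^ng_j(w_{1:j},X_i)\right).\tag{8}
$$

Hence the marginal distribution $p_k$ of $W_{1:k}$ satisfies

$$
p_k(w_{1:k})=\mathbb E\left[\prod_{j=1}^k\mathbb P_j\big(w_j\,\big|\,w_{1:(j-1)},\mathsf S\big)\right]\le\Big(\mathbb E\big[e^{-G(X)/n}\big]\Big)^n\le\exp\left(-\sum_{j=1}^k\frac{\Delta_j(w_{1:j})}{\lambda_j}+\frac{c_k^2}{2n}\right),
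$$

where the first inequality follows from (8) and the independence of the $X_i$, and the second from Lemma 2 with $Y=G(X)/n$.

Taking logarithms and averaging over $w_{1:k}\sim p_k$ yields

$$
\sum_{j=1}^k\frac{\mathbb E[\Delta_j(W_{1:j})]}{\lambda_j}\le H(W_{1:k})+\frac{c_k^2}{2n}\le\sum_{j=1}^k\left(\log|\mathcal W_j|+\frac{2\gamma_j^2\rho_j^2}{n\lambda_j^2}\right).\tag{9}
$$

Multiply (9) by $\bar\lambda_k\ge0$ and sum over $k$. By (3), the $j$th summand on each side receives total weight $\lambda_j$, which proves the theorem. ∎

Theorem 33 and Corollary 34 of Asadi (2024) follow with smaller constants. Write $A_k:=\sum_{j=1}^k\log|\mathcal W_j|$.

**Corollary 8** *If $\lambda_1>\dots>\lambda_d>0$, then*

$$
\mathbb E\big[L^{(\mathsf C)}_\mu(\mathsf W)\big]\le\sum_{k=1}^d\left(\bar\lambda_kA_k+\frac{2\gamma_k^2\rho_k^2}{n\bar\lambda_k}\right),\tag{10}
$$

*and in particular (1) holds. If, moreover, $\bar\lambda_k=2\gamma_k\rho_k/\sqrt{nA_k}$ for all $k$, which is the choice minimizing the right side of (1), then*

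$$
\mathbb E\big[L^{(\mathsf C)}_\mu(\mathsf W)\big]\le\frac3{\sqrt n}\sum_{k=1}^d\gamma_k\rho_k\sqrt{A_k}.\tag{11}
$$

**Proof** By (3), $\sum_k\lambda_k\log|\mathcal W_k|=\sum_k\bar\lambda_kA_k$. Since $\lambda_k\ge\bar\lambda_k>0$, Theorem 7 gives (10), whose right side is at most half that of (1). Substituting the stated values of $\bar\lambda_k$ gives (11). ∎

**Remark 9** If all temperatures equal $\lambda$, only the case $k=d$ of the argument is needed. With $b:=\max_k\gamma_k\rho_k$, we then have $|G|\le2b/\lambda$, so the expected chained risk is at most $\lambda A_d+2b^2/(n\lambda)$. For $b,A_d>0$, the best $\lambda$ gives $b\sqrt{8A_d/n}$. When $\rho_k$ increases with $k$, as in the examples of Asadi (2024), this is smaller than the last summand of (11) alone.

### 5.2 Bounding the Statistical Risk Based on the Chained Risk

This subsection uses two further assumptions of Asadi (2024).

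(a) *Realizability.* For all $k$, we have $f(\cdot\,;\hat w_k)=\psi_k$. As in the original argument, the Lipschitz bound (4) is applied at the outputs of level $k-1$. If some of these lie outside $T_{[\gamma_{k-1}]}(B_R^m)$, the assumption is read as saying that $f(\cdot\,;\hat w_k)$ extends $\psi_k$ to them and still satisfies (4).

(b) *Scale invariance.* The distribution $\mu$ has a density $q$ such that, for some $\alpha>0$, we have $q(x/\gamma)=\gamma^\alpha q(x)$ whenever $x$ and $x/\gamma$ lie in $\mathcal X$.

Define

$$
K:=1+C_1(1-\gamma^{-1}),\qquad\theta:=K\gamma^{m+1-\alpha}.
$$

The next result is Theorem 35 of Asadi (2024). The printed statement of that theorem has $C_1R$ in place of $C_1$. We use the constant that appears in its proof and in Corollary 36 there.

**Theorem 10** *Under (a) and (b), every $\mathsf w\in\mathcal W$ satisfies $(1-\theta)L_\mu(\mathsf w)\le L^{(\mathsf C)}_\mu(\mathsf w)$.*

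**Proof** For $0\le k\le d$ and $u\in\mathcal X_d$, let

$$
e_k(u):=\big|h_k(u;w_{1:k})-T_{[\gamma_k]}(u)\big|,\qquad r_k:=\gamma_k^{m+1-\alpha}\int_{\mathcal X_d}e_k(u)q(u)\,\mathrm du.
$$

Then $r_0=0$ and every $r_k$ is nonnegative.

Let $k\ge1$. By (a), the map $\mathrm{id}+f(\cdot\,;\hat w_k)$ sends $T_{[\gamma_{k-1}]}(u)$ to $T_{[\gamma_k]}(u)$. By (4), it is $K$-Lipschitz, because $\gamma_k-\gamma_{k-1}\le1-\gamma^{-1}$. Therefore,

$$
\ell_k(w_{1:k},\gamma_ku)=\gamma_ke_k(u),\qquad\ell_k(w_{1:(k-1)}\hat w_k,\gamma_ku)\le K\gamma_ke_{k-1}(u).
$$

The substitution $x=\gamma_ku$ maps $\mathcal X_d$ onto $\mathcal X_k$, and by (b) it gives $q(x)\,\mathrm dx=\gamma_k^{m-\alpha}q(u)\,\mathrm du$. Integrating the two relations, we obtain

$$
\mathbb E[\ell_k(w_{1:k},X)]=r_k,\qquad\mathbb E[\ell_k(w_{1:(k-1)}\hat w_k,X)]\le\theta r_{k-1}.
$$

Hence

$$
L^{(\mathsf C)}_\mu(\mathsf w)\ge\sum_{k=1}^d(r_k-\theta r_{k-1})\ge(1-\theta)\sum_{k=1}^dr_k=(1-\theta)L_\mu(\mathsf w).\qquad∎
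$$

**Corollary 11** *Assume (a), (b), and $\alpha>m+1+\log K/\log\gamma$. If $\lambda_1\ge\dots\ge\lambda_d>0$, then*

$$
\mathbb E[L_\mu(\mathsf W)]\le\frac1{1-\theta}\sum_{k=1}^d\left(\lambda_k\log|\mathcal W_k|+\frac{2\gamma_k^2\rho_k^2}{n\lambda_k}\right).
$$

*For the temperatures used in (11),*

$$
\mathbb E[L_\mu(\mathsf W)]\le\frac3{(1-\theta)\sqrt n}\sum_{k=1}^d\gamma_k\rho_k\sqrt{A_k}.
$$

**Proof** The condition on $\alpha$ says that $\theta<1$. Combine Theorem 10 with Theorem 7 and with (11), respectively. ∎

### 5.3 The Multiscale Variational Principle

Fix a sample $\mathsf s$ and positive temperatures in any order. Let $Z_k(w_{1:(k-1)},\mathsf s)$ denote the denominator in (6), and let $\mathbb P^\star:=\mathbb P_1\cdots\mathbb P_d$ be the law of the trained parameters given $\mathsf s$. The multiscale loss of Asadi (2024) is

$$
\ell^{(\lambda)}(\mathsf w,\mathsf s):=\sum_{k=1}^d\Big(\ell_k(w_{1:k},\mathsf s)+\lambda_k\log Z_k(w_{1:(k-1)},\mathsf s)\Big).
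$$

The following is Theorem 29 of that paper.

**Theorem 12** *Among all distributions $Q$ on $\mathcal W$, the measure $\mathbb P^\star$ is the unique minimizer of*

$$
F(Q):=\mathbb E\big[\ell^{(\lambda)}(\mathsf W,\mathsf s)\big]-\sum_{k=1}^d\bar\lambda_kH(W_{1:k}),\qquad\mathsf W\sim Q.
$$

**Proof** Let $Q_k$ be the conditional law of $W_k$ given $W_{1:(k-1)}$ under $Q$. By (6) and Definition 1,

$$
\ell^{(\lambda)}(\mathsf w,\mathsf s)=-\sum_{k=1}^d\lambda_k\log\mathbb P_k(w_k\,|\,w_{1:(k-1)},\mathsf s),\qquad H(W_{1:k})=-\sum_{j=1}^k\mathbb E\big[\log Q_j(W_j\,|\,W_{1:(j-1)})\big].
$$

Thus (3) gives

$$
F(Q)=\sum_{k=1}^d\lambda_k\,\mathbb E\Big[D\big(Q_k(\cdot\,|\,W_{1:(k-1)})\,\big\|\,\mathbb P_k(\cdot\,|\,W_{1:(k-1)},\mathsf s)\big)\Big].
$$

The $d$ expectations are nonnegative, and their sum is $D(Q\|\mathbb P^\star)$. Hence $F(Q)\ge0$, with equality exactly when $Q=\mathbb P^\star$. ∎

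Averaging over $\mathsf s$ gives the version for a random sample (Asadi, 2024, Corollary 30).

## 6. Conclusions

We derived the chained risk bound for multiscale entropy-based training from the pointwise estimate (8), Hoeffding's lemma, and summation by parts. The argument keeps the generality of the original theorem, lowers its constants, and replaces the temperature differences in its denominators by the temperatures themselves.

The proof also shows where each hypothesis is used. The architecture enters only through (7). The ordering of the temperatures serves only to make the weights $\bar\lambda_k$ nonnegative. Smoothness, realizability, and scale invariance are needed only to pass from the chained risk to the statistical risk. Like the original analysis, ours treats finite parameter sets.
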